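\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,hyperref}
\usepackage{tikz}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Domain}{{\mathcal D}}
\newcommand{\euc}{{\mathbb E}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\cat}{\mathrm{CAT}(0)}

\title{A Short Proof that Three Pursuers Suffice in a Planar Domain with Finitely Many Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\parskip=3pt
\maketitle

\begin{abstract}
We study the turn-based pursuit-evasion game with unit steps and full information, in which capture means colocation. Beveridge and Cai showed that three pursuers win in a compact planar domain $\Domain$ with piecewise analytic boundary and $k$ obstacles, and gave the capture time $O(k\cdot\diam(\Domain)+\diam(\Domain)^2)$. We give a shorter proof of this theorem, including the time bound. The proof applies to every compact planar set with finite intrinsic diameter and finitely many obstacles. A limit argument reduces the problem to polygonal domains, where our pursuers only guard paths whose length is at most the diameter.
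\end{abstract}

\section{Introduction}

Let $\Domain\subset\euc^2$ be compact. We write $d(x,y)$ for the length of a shortest path from $x$ to $y$ in $\Domain$, and $\diam(\Domain)$ for the diameter in this metric. The \emph{holes} of $\Domain$ are the components of $\euc^2\setminus\Domain$, and the bounded holes are its \emph{obstacles}. Three pursuers pick starting points in $\Domain$, and then an evader picks his. In each turn, every pursuer moves a distance of at most $1$, after which the evader does the same. All positions are known to everyone. A pursuer \emph{captures} the evader when she moves onto his position.

The main result of Beveridge and Cai \cite[Theorem 1.2]{BC} is the following statement for domains with piecewise analytic boundary. Such a domain has finite diameter, since its boundary has finite length.

\begin{theorem}\label{thm:main}
Let $\Domain\subset\euc^2$ be a compact set with $k<\infty$ obstacles and $\diam(\Domain)<\infty$. Then three pursuers can capture the evader. They need one turn if $\diam(\Domain)\le1$, and otherwise
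\[
O\big(k\cdot\diam(\Domain)+\diam(\Domain)^2\big)
\]
turns, where the implied constant is absolute.
\end{theorem}

The plan goes back to Aigner and Fromme \cite{AF}: two pursuers guard paths that enclose the evader, and the third guards a path that divides the enclosure. In our version, the two enclosing paths start at a common point and are shortest paths of the whole domain. The one difficulty occurs when they also end at a common point and there is no third shortest path between them. The earlier proofs then pass to longer paths in other homotopy classes. We let the third pursuer close a temporary \emph{door} across the enclosure. While the evader is shut away from one end, the other two pursuers move that end to a position where a division is possible.

This leaves two kinds of region, in place of the five in \cite{BC}, and progress is measured by counting obstacles. We need no second shortest paths, threat levels or curvature bounds. We also dispense with the Gauss--Bonnet Theorem and with the regularity theory of geodesics along an analytic boundary. The new steps are a limit argument, one minimization of area, and an endgame for an evader who is trapped beside the door.

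\subsection{Related Work}

Aigner and Fromme \cite{AF} introduced path guarding to prove that three cops win on a planar graph. Bhadauria, Klein, Isler and Suri \cite{BKIS} carried the method over to polygonal domains, with a capture time that depends on the number of vertices. Beveridge and Cai \cite{BC} treated piecewise analytic domains. Abrahamsen, Holm, Rotenberg and Wulff-Nilsen \cite{AHRW} then proved that three pursuers win, even in continuous time, when the boundary consists of finitely many disjoint rectifiable Jordan curves. Theirs is the shortest earlier proof of capture that we know, but it gives no time bound in terms of $k$ and the diameter. Mohar \cite{Mohar} studies geodesic surfaces, in a game where the pursuers need only come arbitrarily close.

Both \cite{BC} and \cite{AHRW} guard paths that are shortest only under a topological constraint. As Klein and Suri observe for polygons \cite[proof of Lemma 4]{KS}, successively guarded paths can become longer than $\diam(\Domain)$. Charging $\diam(\Domain)$ turns to each of them, as in \cite{BC}, therefore calls for further justification. The door removes this issue.

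Several of our ingredients are known, and we prove each one in the form that we use. Lion's strategy is due to Sgall \cite{Sgall}; it was extended to polygons in \cite{IKK} and to $\cat$ spaces in \cite{BC}. Lemma \ref{lem:triangle} is a quantitative discrete form of \cite[Lemma 4]{AHRW}, which builds on a strategy of Jankovi\'c \cite{Jan}. Lemma \ref{lem:touch} is the polygonal case of \cite[Lemma 1.6]{BC}, and Lemma \ref{lem:sweep} is a variant of the sliding argument in \cite[Lemma 4.3]{BC}. Separating a planar graph by shortest paths from one root is familiar from Lipton and Tarjan \cite{LT}. Finally, Yufereva \cite{Yuf} showed that approximate capture within a fixed time is stable under perturbation of the space. Lemma \ref{lem:limit} rests on the same principle.

\subsection{Preliminaries}

A \emph{polygonal set} is a connected finite union of closed triangles and segments. A \emph{polygonal domain} is a compact connected region bounded by finitely many disjoint simple closed polygonal curves. Simple polygons include their interiors. A \emph{crosscut} of a simple polygon is a polygonal arc that joins two boundary points through the interior; it divides the polygon into two simple polygons.

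We write $d_X$ for the shortest path metric of a polygonal set $X$. Its shortest paths are polygonal. The word \emph{geodesic} is reserved for shortest paths of the whole domain $\Domain$, and we regard each move of the evader as following a geodesic. The part of a path $\Pi$ between $x$ and $y$ is $\Pi(x,y)$. Limits of paths are uniform limits. By the Arzel\`a--Ascoli Theorem, paths of bounded length in a bounded set have a convergent subsequence, and length is lower semicontinuous.

A loop \emph{surrounds} a point off the loop when its winding number about that point is odd. This parity is additive under sums of loops, and it is unchanged by small perturbations of the loop or the point. In particular, a loop in $\Domain$ surrounds either all of a hole or none of it.

A polygonal set $X$ with connected complement is a simply connected Euclidean complex whose vertex links are subsets of a circle of length $2\pi$. Hence $(X,d_X)$ is $\cat$ \cite[II.5.4--5.6]{BH}. We use the following properties of such a space \cite[II.1.4, II.1.7, II.2.4, II.2.5]{BH}.
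\begin{enumerate}
\item[(C1)] Shortest paths are unique, and a locally shortest path is shortest.
\item[(C2)] The chords and angles of a triangle are no larger than those of its \emph{comparison triangle}, the Euclidean triangle with the same side lengths.
\item[(C3)] If $C$ is closed and convex, then the distance to $C$ is a convex function, and the nearest point map onto $C$ is well defined and $1$-Lipschitz. If $q$ is the nearest point to $z\notin C$, then the angle at $q$ between $z$ and any other point of $C$ is at least $\pi/2$.
\end{enumerate}

Our first lemma disposes of all questions about the regularity of the boundary.

\begin{lemma}\label{lem:limit}
It suffices to prove Theorem \ref{thm:main} for polygonal domains.
\end{lemma}

\begin{proof}
Assume that $\diam(\Domain)>1$, and mark one point in each obstacle. Cover $\Domain$ by finitely many closed axis-parallel squares of diameter less than $1/j$, each meeting $\Domain$ and no two having collinear sides. Fill in every bounded hole of their union that contains no marked point. The result is a polygonal domain $\Domain_j\supset\Domain$ with at most $k$ obstacles.

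A point outside $\Domain$ is joined to a marked point, or to infinity, by a path that misses $\Domain$. It therefore has a neighborhood that misses $\Domain_j$ for all large $j$. By compactness, $\Domain_j$ lies within Euclidean distance $\epsilon_j$ of $\Domain$, where $\epsilon_j\to0$. From any point of $\Domain_j$, we can walk straight toward a nearest point of $\Domain$ until we meet a square, and then reach $\Domain$ inside that square. So $\diam(\Domain_j)\le\diam(\Domain)+2\epsilon_j+2/j$. For large $j$, the pursuers thus win in $\Domain_j$ within $N$ turns, where $N$ is independent of $j$ and has the required order.

The moves of an evader in $\Domain$ are legal in every $\Domain_j$. The pursuers simulate all of these games, freezing each one when it ends. At the start, and again at each turn, they pass to a subsequence of the remaining games along which the three simulated positions converge, and they occupy the limits. These moves are legal, because a limit of paths of length at most $1$ in $\Domain_j$ is such a path in $\Domain$. After $N$ turns, infinitely many of the remaining games have been won by the same pursuer on the same turn. On that turn, her limit position was the position of the evader.
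\end{proof}

From now on, $\Domain$ is a polygonal domain and $\Lambda=\max\{1,\diam(\Domain)\}$.

\section{Two Endgames in a $\cat$ Space}

The pursuit will end in one of two ways. In the first, a free pursuer hunts the evader in a region without obstacles.

\begin{lemma}[Lion's Strategy]\label{lem:lion}
Let $X\subset\Domain$ be a polygonal set with connected complement, all of whose points are within $d_X$-distance $\Lambda$ of $u\in X$. If the evader moves within $X$, then one pursuer can capture him in $O(\Lambda^2)$ turns.
\end{lemma}

\begin{proof}
The pursuer walks to $u$. From then on, she keeps her position $p$ on the shortest path in $X$ from $u$ to the evader $e$. Suppose that he moves to $e'$. Place the comparison triangle of $u,e,e'$ with $\tilde u$ at the origin and $\tilde e$ on the positive horizontal axis. Write $\tilde p=(t,0)$ and $\tilde e'=(\alpha,\beta)$, so that $|\beta|\le1$.

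If $|\tilde p-\tilde e'|\le1$, then she captures him by (C2). Otherwise $\alpha>t$, and the segment $\tilde u\tilde e'$ crosses the vertical line through $\tilde p$ within distance $1$ of $\tilde p$. At or beyond this crossing, the segment has a point $\tilde p'$ with $|\tilde p'-\tilde p|=1$, and hence $|\tilde p'|^2\ge t^2+1$. By (C2), she can move to the corresponding point of $X$. Thus $d_X(u,p)^2$ grows by at least $1$ in every turn before capture.
\end{proof}

In the second endgame, all of the pursuers are occupied with enclosing the evader, so they advance together.

\begin{lemma}\label{lem:triangle}
Let $E\subset\Domain$ be a simple polygon, and let $\sigma_1,\dots,\sigma_m$ be shortest paths of $E$, where $m\le3$. Suppose that the evader lies in a component $T$ of $\euc^2\setminus\bigcup\sigma_i$ with $T\subset E$. Suppose also that it is his move, and that on each $\sigma_i$ a pursuer stands at the point $d_E$-nearest to him. Then he can be captured in $O(\Lambda)$ turns.
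\end{lemma}

\begin{proof}
We work in $(E,d_E)$. Consider one pursuer $p$, and let $g$ be the distance to her path $\sigma$. She will stay on the shortest path from $e$ to $\sigma$. Then $p$ is the nearest point to $e$ in the convex set $C=\{g\le g(p)\}\supset\sigma$, so she captures the evader if his move reaches $C$. We may therefore assume that he moves along a segment in $T$, of length $\ell\le1$, to a point $e'\notin C$. Let $q$ be the nearest point of $C$ to $e'$; it lies on the shortest path from $e'$ to $\sigma$. Put $\delta=|g(e')-g(e)|$.

We claim that she can either capture him or increase $g(p)$ by $\delta+1-\ell$. Draw comparison triangles for $p,q,e'$ and $p,e',e$ on opposite sides of their common edge, and set
\[
W=\tilde q-\tilde p,\qquad A=\tilde e-\tilde p,\qquad B=\tilde e'-\tilde q .
\]
Note that $|A|$ and $|B|$ differ by $\delta$. If $p\ne q$, then (C2) and (C3) show that the angle at $\tilde q$ is at least $\pi/2$, and that the two angles at $\tilde p$ have a sum between $\pi/2$ and $3\pi/2$. So in all cases $W\cdot B\ge0\ge W\cdot A$. With $\lambda=\min\{1,\delta/|B|\}$, we obtain
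\[
\ell^2=|W+B-A|^2\ge|W|^2+2\,W\cdot B+\delta^2\ge|W+\lambda B|^2 .
\]
By (C2), a move of length at most $\ell$ takes her to $e'$, or to the point at distance $\delta$ from $q$ on the way to $e'$. She spends a further $1-\ell$ heading for $e'$. This proves the claim.

Let $g_0>0$ be the initial value of $g(e)$. The gap $g(e)-g(p)$ starts at $g_0$, and by the claim it never grows. Summing the claim over all moves so far gives $g(e)\ge g(p)\ge g_0-g(e)$, so $g(e)\ge g_0/2$ at all times.

Now extend the evader's move in a straight line (in any direction, if $\ell=0$) until it first meets some $\sigma_i$. This segment lies in $E$, so its length is at most $\Lambda$. For the pursuer of $\sigma_i$, we have $g(e)\le\Lambda$, and convexity gives $g(e)-g(e')\ge\ell\, g(e)/\Lambda$. Her gap therefore shrinks by at least
\[
\delta+1-\ell\ge g(e)/\Lambda\ge g_0/(2\Lambda).
\]
This happens to some pursuer in every turn, and to each pursuer at most $2\Lambda$ times before capture.
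\end{proof}

\section{Shortest Paths and Guarding}

Let $X\subset\Domain$ be a polygonal set in which the evader moves, and let $\Pi$ be a shortest path of $X$ of length at most $\Lambda$. A \emph{projection} is a map $\pi:X\to\Pi$ that fixes $\Pi$ pointwise and is $1$-Lipschitz for $d_X$. One always exists: if $\Pi$ runs from $u$ to $v$, send $z$ to the point of $\Pi$ at distance $\min\{d_X(u,z),d_X(u,v)\}$ from $u$.

A pursuer \emph{guards $\Pi$ in $X$} when she stands at $\pi(e)$ after each of her moves. If $X$ is not mentioned, then $X=\Domain$. She \emph{protects} a point $y$ when $d(p,y)\le d_X(e,y)$ after each of her moves. An evader who reaches a protected point without having left $X$ is captured in the next turn, wherever his move ends. A guard can always follow $\pi(e)$, and she protects all of $\Pi$.

\begin{lemma}[Guarding Lemma]\label{lem:guard}
A pursuer can begin to guard $\Pi$ in $X$, with any prescribed projection $\pi$, within $O(\Lambda)$ turns. If she initially guards a path $\Pi_0$ in a set $X_0\supset X$, then she can protect a given common subpath $\sigma$ of $\Pi_0$ and $\Pi$ throughout the change.
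\end{lemma}

\begin{proof}
She walks to $\Pi$, and then moves along it toward $\pi(e)$ at full speed, landing on this target when she can. If the target passes her, then it is within her reach. So she travels in one direction until she lands, which takes at most $\Lambda+1$ turns.

Suppose that she begins such a chase at $\pi_0(e)$, where $\pi_0$ is another $1$-Lipschitz map into the same path. Since she moves at full speed, she stays between $\pi_0(e)$ and her target. She therefore protects every point that is fixed by both maps. For the second statement, she makes two such chases: one along $\Pi_0$ to a projection onto $\sigma$, and one along $\Pi$ to $\pi$.
\end{proof}

We now describe the regions in which the evader will be confined; see Figure \ref{fig:sector}.

\begin{definition}
A \emph{sector} with \emph{root} $u$ is a simple polygon $S$ whose boundary consists of two geodesics $P,Q$ starting at $u$ and, if their other ends differ, an arc joining those ends through a hole. The geodesics are the \emph{sides}, and one of them may be a single point. The arc is the \emph{wall}; only its endpoints lie in $\Domain$. A sector without a wall is a \emph{lens}, and the common end of its sides is its \emph{tip}. The holes contained in $S$ are its \emph{inner holes}. If there are $n$ of them, then the \emph{rank} of $S$ is $2n$ for a lens and $2n+1$ otherwise.
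\end{definition}

\begin{figure}[t]
\begin{center}
\begin{tikzpicture}[scale=1.1]
\draw[fill=gray!30] (3,1.2)--(2.8,.4)--(3.1,-.4)--(3,-1.2)--(3.2,-1.5)--(4.4,-1.5)--(4.4,1.5)--(3.2,1.5)--cycle;
\draw[fill=gray!30] (1.6,-.1)--(2.3,-.1)--(2.1,-.55)--cycle;
\draw[very thick] (3,1.2)--(0,0)--(3,-1.2);
\draw[very thick,dotted] (3,1.2)--(3.8,0)--(3,-1.2);
\draw[dashed] (0,0)--(2.8,.4)--(3.8,0);
\node[left] at (0,0) {$u$};
\node[above left] at (3,1.2) {$v$};
\node[below left] at (3,-1.2) {$w$};
\node[above left] at (2.85,.4) {$y$};
\node at (1.3,.8) {$P$};
\node at (1.3,-.85) {$Q$};
\node at (1.95,.5) {$M$};
\node at (2.75,-.45) {$\Delta$};
\node at (4,1) {$H$};
\node at (2.2,-2) {(a)};
\begin{scope}[shift={(5.8,0)}]
\draw[fill=gray!30] (3,1.3)--(1.9,.65)--(2.1,.4)--cycle;
\draw[fill=gray!30] (3,-1.3)--(1.9,-.65)--(2.1,-.4)--cycle;
\draw[fill=gray!30] (2,0)--(1.4,.2)--(1.4,-.2)--cycle;
\draw[very thick] (0,0)--(3,1.3)--(4.5,0)--(3,-1.3)--cycle;
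\draw[thick,dashed] (3,1.3)--(2,0)--(3,-1.3);
\draw (3,1.3)--(3,-1.3);
\node[left] at (0,0) {$u$};
\node[right] at (4.5,0) {$x$};
\node[above] at (3,1.3) {$a$};
\node[below] at (3,-1.3) {$b$};
\node[right] at (2.05,0) {$x'$};
\node[right] at (3,0) {$G$};
\node at (1,0) {$S'$};
\node at (2.2,-2) {(b)};
\end{scope}
\end{tikzpicture}
\end{center}
\caption{Schematic pictures, with holes shaded and lengths not to scale. (a) A sector with a dotted wall, divided by a ray $M$. (b) A lens, its door $G$, and the smaller lens $S'$ with tip $x'$.}
\label{fig:sector}
\end{figure}

The root and tip of a lens can be exchanged. Every hole that meets a sector $S$ is either an inner hole or the hole of the wall.

Write $r(z)=d(u,z)$, and call a geodesic from $u$ that lies in $S$ a \emph{ray}. Every point of $S\cap\Domain$ is the end of a ray: take any geodesic from $u$, and reroute it along a side up to its last point on $P\cup Q$. Since $r$ is the arc length along every ray, two rays can meet only at equal arc length. Hence two rays with the same end coincide except along the boundaries of finitely many lenses, all contained in $S$.

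\begin{lemma}\label{lem:touch}
Each side of a lens touches an inner hole.
\end{lemma}

\begin{proof}
If the side $P$ does not, then all points of $S$ near $P$ belong to $\Domain$. So $P$ is locally shortest in the simple polygon $S$. By (C1), it is the only shortest path of $S$ between its ends. But $Q$ has the same length.
\end{proof}

\begin{definition}
A sector \emph{splits} when, for some geodesic $M$, a crosscut divides it into two sectors of smaller rank, each side of which lies on one of $P$, $Q$ and $M$.
\end{definition}

\begin{lemma}\label{lem:split}
Suppose that the sector $S$ does not split.
\begin{enumerate}
\item[(a)] A ray that ends on a side is an initial segment of a side. Thus a ray that has left $\partial S$ never returns to it.
\item[(b)] If $S$ is a lens, then no inner hole touches its tip or its root.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Any other ray that ends on a side contains a crosscut $\gamma$. Say that $\gamma$ runs from $s\in P$ to $t$, where $r(s)<r(t)$. Let $M$ follow $P$ to $s$, then $\gamma$, and then the rest of a side containing $t$. This is a geodesic. The crosscut divides $S$ into a lens with tip $t$ and a second sector, which is also a lens if $S$ is one. Their sides lie on $P$, $Q$ and $M$. Every lens has an inner hole by Lemma \ref{lem:touch}, so both pieces have smaller rank than $S$.

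(b) By symmetry, we consider an inner hole $H$ that touches the tip $x$. The two angles at $x$ between $H$ and the sides have sum less than $2\pi$, so one of them is less than $\pi$. Take $y\ne x$ near $x$ on the corresponding edge of $H$, and a ray $M$ to $y$. This ray avoids $x$; otherwise it could be rerouted along the corresponding side and then shortened across that angle. Follow $M$ from its last point on $\partial S$ to $y$, and continue through $H$ to $x$. This crosscut divides $S$ into two sectors with walls in $H$. Neither has $H$ as an inner hole, so $S$ splits.
\end{proof}

To find a sector that splits, we sweep a ray from one side to the other. Let $\Delta\subset S\cap\Domain$ be an arc from $v\in P$ to $w\in Q$. For a ray $M$ ending at $y\in\Delta$, let $L(M)$ be the loop formed by $P(u,v)$, $\Delta(v,y)$ and $M$. We call $M$ \emph{mixed} if $L(M)$ surrounds some inner holes but not all. Two rays with the same end are a \emph{full pair} if their loop surrounds every inner hole.

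\begin{lemma}\label{lem:sweep}
Suppose that $L(Q(u,w))$ surrounds every inner hole, and that no ray to $\Delta$ is mixed. Then there are rays $M,M'$ to one point of $\Delta$ such that $L(M)$ surrounds no inner hole and $L(M')$ surrounds all of them. In particular, $M,M'$ are a full pair.
\end{lemma}

\begin{proof}
The ends of the rays of the first kind form a closed subset of $\Delta$ containing $v$. Those of the second kind form a closed subset containing $w$. These two sets cover the connected set $\Delta$, so they meet.
\end{proof}

The next lemma tells the pursuers where to move the tip of a lens.

\begin{lemma}\label{lem:smaller}
Let $S$ be a lens with root $u$ and tip $x$ that does not split, and let $a\in P$ and $b\in Q$ be points that touch inner holes. Then some lens $S'\subset S$ with root $u$ splits, has the same inner holes as $S$, and has sides beginning with $P(u,a)$ and $Q(u,b)$.
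\end{lemma}

\begin{proof}
Consider any full pair. Its loop passes through $a$ and $b$, since each is a limit both of surrounded points and of points outside $S$. By Lemma \ref{lem:split}, we have $a,b\notin\{u,x\}$, and one ray begins with $P(u,a)$ while the other begins with $Q(u,b)$. Let $z$ be their first common point after $u$. Up to $z$, the rays bound a lens $S'$. By Lemma \ref{lem:split}(a), either $z$ is interior to $S$, or $z=x$ and $S'=S$.

\emph{Case 1: for some full pair, the rays continue beyond $z$.} The continuations never meet $\partial S'$ again, because $r$ increases along them. Either way of arriving at $z$, followed by either continuation, is a geodesic. So an angle at $z$ between an arriving edge and a departing edge is at least $\pi$, unless it contains points of a hole arbitrarily near $z$.

Suppose that a continuation lies outside $S'$. Then $z$ is interior to $S$, and the departing edges subdivide the angle at $z$ outside $S'$. Consider the first and last parts of this angle. From each, we can walk along the outside of $\partial S'$ to the exterior of $S$ without meeting the loop. Near $z$, these parts are therefore not surrounded, and so they contain no points of a hole. Both are then at least $\pi$, although their sum is less than $2\pi$.

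Thus the whole loop lies in $S'$, and $S'$ contains every inner hole. A departing edge divides the angle of $S'$ at $z$ into two parts, one of which is less than $\pi$. So an inner hole touches $z$, and $S'$ splits by Lemma \ref{lem:split}(b).

\emph{Case 2: every full pair bounds a lens.} The pair $P,Q$ is full, and a limit of full pairs is full. In such a limit the enclosed areas converge, since the winding numbers converge off the limit loop. So some full pair $P',Q'$ bounds a lens $S'$ of least area. It contains every inner hole. Suppose that it does not split, and let $x'$ be its tip.

By Lemma \ref{lem:split}(b), a small circular arc $\Delta\subset S'$ around $x'$, running from $P'$ to $Q'$, lies in $\Domain$ and cuts off no inner hole. If such arcs had mixed rays of $S'$ for arbitrarily small radii, then a limit of these rays would be a ray to $x'$ other than $P'$ and $Q'$. This is excluded by Lemma \ref{lem:split}(a). So Lemma \ref{lem:sweep} gives a full pair in $S'$ ending on some $\Delta$. Its lens lies in $S'$ and has the same root but a different tip. It therefore has smaller area, a contradiction.
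\end{proof}

\section{Shortest Path Strategy: Proof of Theorem \ref{thm:main}}

The pursuers \emph{hold} a sector when it contains the evader and its sides lie on geodesics guarded by at most two of them. The evader cannot leave a held sector without being captured, and one pursuer is free. The pursuit is divided into rounds of $O(\Lambda)$ turns. Each round ends in capture, or with the pursuers holding a sector of smaller rank.

If the held sector splits, then the round is immediate: the free pursuer guards $M$, and the pursuers hold the piece that contains the evader. The next two lemmas deal with sectors that do not split.

\begin{lemma}\label{lem:wall}
Suppose that the pursuers hold a sector $S$ that has a wall and an inner hole, and does not split. Within $O(\Lambda)$ turns, they can capture the evader or hold a sector of smaller rank.
\end{lemma}

\begin{proof}
Let the wall run from $v\in P$ to $w\in Q$ through the hole $H$. The part of $H$ inside $S$ is bounded by the wall and an arc $\Delta\subset\partial H$ from $v$ to $w$. A ray $M$ to $y\in\Delta\setminus\{v,w\}$ determines a crosscut: follow $M$ from its last point on $\partial S$ to $y$, and continue through $H$ to the midpoint of the wall. By Lemma \ref{lem:split}(a), this divides $S$ into a \emph{left} sector with sides on $P$ and $M$, and a \emph{right} sector with sides on $M$ and $Q$; see Figure \ref{fig:sector}(a). The inner holes on the left are those surrounded by $L(M)$.

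The only rays to $v$ and $w$ are $P$ and $Q$. The loop $L(P)$ surrounds no inner hole, and $L(Q)$ surrounds all of them. No other ray to $\Delta$ is mixed, since $S$ does not split. Take $M,M'$ from Lemma \ref{lem:sweep}. They are distinct, so they do not end at $v$ or $w$. We use the same arc through $H$ for both crosscuts.

The free pursuer guards $M$. If the evader is on its left, then the pursuers hold a sector without inner holes. Otherwise only $M$ and $Q$ need guards, and the remaining pursuer guards $M'$. If the evader is now on the right of $M'$, then they again hold a sector without inner holes. If not, he lies in exactly one of the two left sectors, so the loop formed by $M$ and $M'$ surrounds him. He is then inside one of the lenses between $M$ and $M'$. This lens is held, and its rank is less than that of $S$ because it has no wall.
\end{proof}

\begin{lemma}[Door Lemma]\label{lem:door}
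Suppose that the pursuers hold a lens $S$ that does not split. Within $O(\Lambda)$ turns, they can capture the evader or hold a sector of smaller rank.
\end{lemma}

\begin{proof}
Let $u$ and $x$ be the root and the tip. By Lemmas \ref{lem:touch} and \ref{lem:split}(b), there are points $a\in P$ and $b\in Q$, different from $u$ and $x$, that touch inner holes. The \emph{door} $G$ is a shortest path from $a$ to $b$ in $S\cap\Domain$; see Figure \ref{fig:sector}(b). Its length is at most half the perimeter of $S$, and hence at most $\Lambda$. The free pursuer guards $G$ in $S\cap\Domain$.

Let $U$ be the evader's component of $S\setminus G$. It cannot meet both arcs of $\partial S$ between $a$ and $b$. After exchanging $u$ and $x$ if necessary, $U$ misses the arc through $x$. So the evader is confined to $U$ as long as $G$, $P(u,a)$ and $Q(u,b)$ are protected.

Take the lens $S'$ from Lemma \ref{lem:smaller}, with sides $P'\supset P(u,a)$ and $Q'\supset Q(u,b)$. Using Lemma \ref{lem:guard}, the guards of $P$ and $Q$ change to $P'$ and $Q'$ while protecting $P(u,a)$ and $Q(u,b)$. If the evader is then in $S'$, the pursuers hold $S'$. They release the door and split $S'$, which lowers the rank.

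Suppose instead that he is outside $S'$. We show that Lemma \ref{lem:triangle} applies. By Lemma \ref{lem:split}(a), the final parts $\sigma_1\subset P'$ and $\sigma_2\subset Q'$, starting where these rays leave $\partial S$, form a crosscut of $S$. It divides $S$ into $S'$ and a simple polygon $E$. All inner holes lie in $S'$, so $E\subset\Domain$.

We claim that $G$ makes at most one excursion out of $S'$. An excursion is a shortest path of $E$ with ends on $\sigma_1\cup\sigma_2$. By (C1), its ends cannot lie on the same $\sigma_i$. If $G$ meets $\sigma_1$ at $y$, then $G(a,y)$ is no longer than $P'(a,y)$, whose length is $r(y)-r(a)$. So $r$ strictly increases along $G(a,y)$. Likewise, if $G$ meets $\sigma_2$ at $z$, then $r$ strictly decreases along $G(z,b)$. Hence $G$ never meets $\sigma_1$ after it has met $\sigma_2$, and the claim follows. Let $\sigma_3$ be the excursion, if there is one.

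Consider a path that starts at the evader and avoids the $\sigma_i$. While it is in $E$, it avoids $G$ and so remains in $U$. It cannot reach $\partial E$, because the rest of $\partial E$ lies on the arc that $U$ misses. Thus the evader's component of $\euc^2\setminus\bigcup\sigma_i$ is contained in $E$. By Lemma \ref{lem:guard}, the pursuers can change to the nearest point projections of $E$ onto the $\sigma_i$ while protecting these paths. They then capture the evader by Lemma \ref{lem:triangle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\diam(\Domain)\le1$, then any pursuer reaches the evader in one move. Otherwise, by Lemma \ref{lem:limit}, it is enough to win in $O(k\Lambda+\Lambda^2)$ turns in a polygonal domain. Choose distinct points $u,v$ on its outer boundary. Join them by two arcs through the unbounded hole that together enclose $\Domain$. A geodesic from $u$ to $v$ divides the enclosed polygon into two sectors, each having the point $u$ as its second side. Once a pursuer guards this geodesic, the pursuers hold a sector of rank at most $2k+1$.

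As long as the held sector has an inner hole, they capture the evader or lower the rank in $O(\Lambda)$ turns, by splitting the sector or by Lemma \ref{lem:wall} or \ref{lem:door}. After at most $2k$ rounds, they have won or they hold a sector $S$ without inner holes. In the latter case, every point of $X=S\cap\Domain$ is joined to the root by a ray, whose length is at most $\Lambda$. The complement of $X$ is connected, being the union of the exterior of $S$ and the hole of the wall. The free pursuer now wins in $O(\Lambda^2)$ turns by Lemma \ref{lem:lion}.
\end{proof}

\section{Conclusion}

In a polygonal domain, the door lets three pursuers win without guarding any path longer than the diameter. The resulting capture time does not involve the number of vertices, and so it passes to every compact planar set with finite intrinsic diameter and finitely many obstacles. The quadratic term comes only from Lemma \ref{lem:lion}, where a single pursuer does the hunting. It would be interesting to know whether the three pursuers together can finish that endgame in linear time.

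\end{document}
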